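\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\sloppy

\title{Sampling without Noise Amplification: The Rate Loss of Additive Decoding in Gaussian Multiple Descriptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random binning is optimal for a white Gaussian source when any $K$, or all $L$, of its descriptions are received. Sub-Nyquist sampling has a much simpler receiver, but it amplifies the quantization noise. We study the best performance of additive receivers, which process each description separately and sum the results. The encoder is arbitrary, long blocks and shared dither are allowed, and loss is measured in the total rate of $K$ descriptions per source sample. We show that quantizing onto a lattice of integer circulations before sampling removes noise amplification for every $K$-set. The loss is then below $2.05$ bits for all $K$, $L$ and distortions. For a single distortion constraint, at high resolution, and $2\le K<L$, we prove that every additive code has a positive loss, and we determine the least loss up to absolute constant factors. For $L=K+1$ it equals $\frac1{2K}\log\bigl(K^K/(K+1)^{K-1}\bigr)$.
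\end{abstract}

\section{Introduction}
Samples and bin indices both let a receiver recover a signal from any large enough part of what was sent. They differ in how the parts are combined. Bin indices must be decoded jointly, whereas each sample adds its own term to an interpolation formula. It is natural to ask how much rate this simpler receiver costs.

We study this question in the $K$-or-$L$ multiple description (MD) problem, where either some $K$ or all $L$ descriptions of a Gaussian source arrive. The binning scheme of Pradhan, Puri and Ramchandran \cite{PPR} attains the rate-distortion function (RDF) of this problem \cite{WV}. Mashiach, \O stergaard and Zamir \cite{MOZ} proposed to replace binning by sub-Nyquist sampling, using delta-sigma quantization (DSQ) \cite{OZ}. Their scheme is optimal for $K$-sets that form a uniform sampling pattern. The other sets amplify the quantization noise, and the remedy in \cite{MOZ} is to bring binning back.

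Later work reduces the amplification by choosing better frame expansions \cite{GKK}, in particular equiangular tight frames \cite{HZ,HGMZ}. For the dual problem of a source with erasures, \cite{HZ} reports that random frames still incur a loss that grows like $\log\log$ of the signal-to-distortion ratio. In the $K$-or-$L$ problem, any fixed tight frame used with the sampling rate and noise shaping of \cite{MOZ} loses at least $\frac12(1-K/L)\log K$ at high resolution (Section~\ref{sec:bg}). These results concern particular encoders. They leave open whether an interpolating receiver forces an unbounded loss, or any loss at all.

In this paper we answer both questions for \emph{additive} receivers, whose output is a sum of arbitrary functions of the individual descriptions. Loss refers to the total rate of $K$ descriptions.
\begin{itemize}
\item The loss is below $2.05$ bits for all $K$, $L$ and distortions, and below $1.55$ bits when only the $K$-receivers are constrained (Theorem~\ref{th:ach}). The latter code samples at the same rate as \cite{MOZ} and has linear receivers.
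\item When only the $K$-receivers are constrained and $2\le K<L$, every additive code has a positive loss at high resolution, whatever its encoder and block length (Theorem~\ref{th:conv}).
\item This lower bound is exact for $L=K+1$ (Theorem~\ref{th:one}). It has the right leading term as $K/L\to1$, and the right order for all $2\le K<L$ (Theorem~\ref{th:few}).
\end{itemize}
We do not find the exact constant for $2\le K\le L-2$.

Several ingredients have precedents. Quantization precedes the transform in MD correlating transforms \cite{GK}. Descriptions that are sums of other descriptions appear in \cite{SP}, and the use of one linear hash for several sequences goes back to \cite{KM}. A precode followed by sparse random sums is the structure of Raptor codes \cite{Sho} and of the codes in \cite{HA}. The converse builds on the MMSE proof of the entropy power inequality \cite{VG}, and its first step is an entropic Brascamp--Lieb inequality \cite{CC}. Related inequalities for dependent variables with densities are in \cite{AC}.

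Section~\ref{sec:bg} defines additive codes and evaluates the frame schemes. Section~\ref{sec:ach} presents the new scheme, and Section~\ref{sec:conv} the lower bound. Section~\ref{sec:few} matches the two when few descriptions are lost.

\section{Additive Codes and the DSQ Scheme}
\label{sec:bg}
Rates are in nats unless bits are specified. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $H_b$ for the binary entropy. Throughout, $1\le K<L$ and $p=K/L$.

Let $X\sim\mathcal N(0,I_n)$. All terminals share a random variable $\Omega$, such as a dither, that is independent of $X$. A possibly randomized encoder produces discrete descriptions $U_1,\dots,U_L$ with $H(U_i|\Omega)\le nR$. For each set $S$ of size $K$ or $L$, a receiver computes $\hat X_S$ from $U_S=(U_i)_{i\in S}$ and $\Omega$, subject to $\E\|X-\hat X_S\|^2\le nd_{|S|}$. Here $0<d_L\le d_K<1$. Only the average of the $L$ entropies matters, since $\Omega$ can relabel the descriptions at random. The RDF $R^*(d_K,d_L)$ is the infimum of $R$ over all codes and all $n$.

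\textbf{Additive codes:} A code is additive if every receiver has the form
\begin{equation}
\hat X_S=\sum_{i\in S}f_{S,i}(U_i,\Omega),
\label{eq:add}
\end{equation}
with square-integrable terms. The functions $f_{S,i}$ may be nonlinear and may depend on $S$. The class includes DSQ and frame expansions with separately coded descriptions and linear reconstruction, for any filters and sampling rates. Let $R^{\rm add}$ be the infimum rate of additive codes, and define the loss
\[
\Delta(d_K,d_L)=K\bigl[R^{\rm add}(d_K,d_L)-R^*(d_K,d_L)\bigr].
\]
If $d_K=d_L=d$, the central constraint is redundant and we write $\Delta(d)$. In this case $KR^*=\frac12\ln(1/d)$, which is attained by a vector quantizer followed by an erasure code.

\textbf{Dithered quantization:} We use lattices $\Lambda_0\subset\R^M$ with second moment $\delta$ per dimension, whose normalized second moment tends to $1/(2\pi e)$ as $M\to\infty$ \cite{ZF}. With subtractive dither, the quantization error is uniform on the Voronoi cell and independent of the input. If $W$ lies in a coset of $\Lambda_0$ determined by $\Omega$, and $\E\|W\|^2=MP$, then
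\begin{equation}
H(W|\Omega)\le\tfrac M2\ln(1+P/\delta)+o(M).
\label{eq:ecdq}
\end{equation}
To see this, add an independent vector uniform on the cell and apply the Gaussian bound on differential entropy.

\textbf{DSQ and frame schemes:} Let $n=Km$. Description $i$ carries $A_iX$ plus quantization noise, where $A_i$ has $m$ orthonormal rows and the stacked matrix $A$ satisfies $A^TA=I/p$. The noise has variance $\alpha$ on the range of $A$ and $\beta$ on its orthogonal complement. For a low-pass $A$ this is the block form of the sub-Nyquist scheme of \cite{MOZ}. For fixed $A$, at high resolution,
\[
KR=-\tfrac12\ln(\alpha^p\beta^{1-p})+o(1),
\]
and receiver $S$ has distortion asymptotic to $p\alpha+(\|A_S^{-1}\|^2/n-p)\beta$.

Fix a set $T$ of size $K-1$, and let $P$ project onto the $m$-dimensional kernel of $A_T$. For $S=T\cup\{i\}$, the $i$th diagonal block of $(A_SA_S^T)^{-1}$ is $(A_iPA_i^T)^{-1}$. The traces of the $L-K+1$ matrices $A_iPA_i^T$ sum to $m/p$. By convexity, the average of $\|A_S^{-1}\|^2/n$ over $S$ is at least $p(L-K+1)$. The average distortion is therefore asymptotically at least
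\[
p\alpha+(1-p)K\beta\ \ge\ K^{1-p}\alpha^p\beta^{1-p}.
\]
Thus every such frame loses at least $\frac12(1-p)\ln K$.

\section{Sampling a Lattice of Circulations}
\label{sec:ach}
Only out-of-band noise is amplified. We remove it by quantizing first, onto a lattice whose points have integer samples. Any $n$ received samples must then determine the point, while each sample must have a small entropy.

\subsection{A Sampling Theorem}
Take a connected $4$-regular graph with $V$ vertices, whose girth $g$ tends to infinity with $V$. Such graphs exist for all large $V$ \cite{Bol}. Orient its edge set $E$, where $|E|=2V$. Let $\cC\subset\R^E$ be the space of circulations, that is, flows conserved at every vertex. Its dimension is $n=V+1$, and it plays the role of the space of bandlimited signals. Let $\Lambda=\cC\cap\Z^E$. A \emph{sample} is a linear form $\ip c\cdot$ on $\cC$ with $c\in\Z^E$.

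\begin{lemma}\label{lem:samp}
Fix $K,L$ and let $n=Km\to\infty$. Let $c'_1,\dots,c'_{Lm}$ be independent, each a sum of three independent, uniformly chosen, signed coordinate vectors of $\R^E$. Divide them into $L$ groups of size $m$. There are corrections $c''_k\in\Z^E$, with $\E\sum_k\|c''_k\|_1=o(n)$, such that the samples $c_k=c'_k+c''_k$ of any $K$ groups are linearly independent on $\cC$.
\end{lemma}

\begin{IEEEproof}
Modulo $2$, the points of $\Lambda$ are the $2^n$ subgraphs with all degrees even. Let $N_w$ count those with $w$ edges. We claim that
\begin{align}
N_w&\le3^we^{o(n)},\label{eq:w1}\\
N_w&\le e^{VH_b(w/2V)+o(n)}\qquad(w\le V).\label{eq:w2}
\end{align}
An even subgraph is an edge-disjoint union of at most $2V/g$ cycles. Mark one edge of each. There are $e^{o(n)}$ possible sets of marks. Tracing each cycle from its mark until it closes takes at most three choices per edge, which gives \eqref{eq:w1}.

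By Petersen's theorem, $E$ splits into two $2$-factors. Each has $V$ edges and at most $V/g$ cycles. One of them contains at most $w/2$ edges of the subgraph. These edges determine the subgraph up to a union of cycles of the other factor, which gives \eqref{eq:w2}.

Fix $K$ groups and put $x=1-w/V$. The expected number of even subgraphs annihilated modulo $2$ by their $n$ uncorrected samples is
\begin{equation}
\sum_wN_w\Bigl(\frac{1+x^3}{2}\Bigr)^n.
\label{eq:first}
\end{equation}
The terms with $x<0$ total at most $1$. For $0\le x\le\frac12$, use \eqref{eq:w2} together with
\[
H_b\bigl(\tfrac{1-x}2\bigr)\le\ln2-\tfrac{x^2}2,\qquad\ln(1+x^3)\le\tfrac{x^2}2 .
\]
For $\frac12\le x\le1$, use \eqref{eq:w1}. The function $(1-x)\ln3+\ln\frac{1+x^3}2$ is convex there, vanishes at $1$, and equals $\ln(9\sqrt3/16)<0$ at $\frac12$. Hence \eqref{eq:first} is $e^{o(n)}$. By Jensen's inequality the expected rank deficiency modulo $2$ is $o(n)$, and the real rank is no smaller.

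It remains to repair the deficient $K$-sets. In such a set, some $c_k$ depends on the other samples, and some coordinate form $z\mapsto z_e$ is outside their span. Adding $t\ne0$ to coordinate $e$ of $c_k$ raises the rank of this set. The rank of any other $K$-set falls for at most one $t$, because its minors are affine in $t$. So some integer $1\le t\le\binom LK$ lowers the total deficiency. The expected number of such steps is $o(n)$.
\end{IEEEproof}

\subsection{Approaching the $K$-or-$L$ RDF}
Define the constant
\[
c_0=\tfrac12\ln(\pi e)+\ln\sum_{k\in\Z}e^{-\pi^2k^2},
\]
which is less than $1.073$ nats, or $1.55$ bits.

\begin{theorem}\label{th:ach}
For all $K<L$ and all distortions,
\[
\Delta(d)\le c_0,\qquad\Delta(d_K,d_L)\le c_0+\tfrac12H_b(p).
\]
Moreover, as $n=Km\to\infty$, a code with $m$ samples per description and linear receivers attains distortion $d$ at every $K$-set with
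\begin{equation}
KR\le\tfrac12\ln(1/d)+c_0+o(1),
\label{eq:rate}
\end{equation}
for every source, Gaussian or not, with $\E\|X\|^2\le n$.
\end{theorem}

\begin{IEEEproof}
\emph{Quantization.} Identify $\R^n$ isometrically with $\cC$, and let $\sigma^2=(1-d)/(3d)$. Let the dither $Z$ be uniform on a fundamental cell of $\Lambda$, and put $u=\sigma X+Z$. The polytope
\[
\{z\in\cC:\lfloor u_e\rfloor\le z_e\le\lceil u_e\rceil\text{ for all }e\}
\]
contains $u$. Its vertices lie in $\Lambda$, because the incidence matrix is totally unimodular. The encoder draws a vertex $Q$ with mean $u$, and sets $W=Q-Z=\sigma X+N$. Then $\E[N|X,Z]=0$.

Every edge lies on a cycle, so the fractional part $\theta$ of $u_e$ is uniform. Hence $\E N_e^2=\E\,\theta(1-\theta)=\frac16$, and
\[
\E\|N\|^2\le n/3,\qquad\E\|W\|^2\le n/(3d).
\]
The estimate $\hat X=3d\sigma W$ has distortion at most $d^2+3d^2\sigma^2=d$.

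\emph{Sampling.} Include the vectors of Lemma~\ref{lem:samp} in $\Omega$, independently of $W$. Description $i$ consists of the samples $\ip{c_k}W$ of group $i$. Any $K$ descriptions determine $W$, and hence $\hat X$, by a linear map.

\emph{Rate.} Suppose a scalar $y$ lies in a coset $a+\Z$ determined by $\Omega$. Compare its law with the one proportional to $e^{-\epsilon y^2}$ on that coset, where $0<\epsilon\le1$. Poisson summation gives $\sum_ke^{-\epsilon(k+a)^2}\le\sqrt{\pi/\epsilon}\sum_ke^{-\pi^2k^2}$. Therefore
\begin{equation}
H(y|\Omega)\le\epsilon\,\E y^2+\tfrac12\ln(1/\epsilon)+c_0-\tfrac12.
\label{eq:scalar}
\end{equation}
For $y=\ip{c'_k}W$ we have $\E y^2=3\E\|W\|^2/(2V)\le(1+o(1))/(2d)$. With $\epsilon=d$, its entropy is at most the right side of \eqref{eq:rate}. The corrections involve $o(n)$ coordinates of $W$ on average. By \eqref{eq:scalar}, their joint entropy is at most $\epsilon n/(3d)+o(n)$ for every fixed $\epsilon$, so it is $o(n)$. This proves \eqref{eq:rate}.

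\emph{Central receiver.} Over $M$ blocks, apply dithered quantization to each coordinate of $X-\hat X$, with $d_K\delta/(d_K+\delta)=d_L$. (Skip this step if $d_L=d_K$.) Divide the outputs among the descriptions. The central receiver scales them by $d_K/(d_K+\delta)$ and adds them to $\hat X$. By \eqref{eq:ecdq} and concavity, $KR^{\rm add}\le R_0+c_0$, where
\[
R_0=\tfrac12\ln(1/d_K)+\tfrac p2\ln(d_K/d_L).
\]

We bound $R^*$ by Ozarow's method \cite{Oz,WV,TMD}. Let $X'$ be $X$ plus independent white Gaussian noise of variance $\nu$, and let $U=(U_1,\dots,U_L)$. Condition throughout on $\Omega$. Han's inequality shows that $nKR$ is at least the average of $I(U_S;X')$ over $K$-sets, plus $pI(U;X|X')$. The Gaussian entropy bound then gives
\[
KR^*\ge\frac12\ln\frac{1+\nu}{d_K+\nu}+\frac p2\ln\frac{d_L+\nu}{d_L(1+\nu)}.
\]
For $\nu=pd_K/(1-p)$, this is at least $R_0-\frac12H_b(p)$.
\end{IEEEproof}

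\begin{remark}
The code keeps the graceful degradation of sampling. Any $k<K$ descriptions determine the projection of $\hat X$ onto a subspace of dimension $km$. For a white source, this projection has distortion at most $1-k/K+d$.
\end{remark}

\begin{remark}
The sampling matrices may be badly conditioned. This does not affect the distortion, because the samples of $W$ are delivered exactly. The receivers do need sufficient arithmetic precision.
\end{remark}

\section{A Lower Bound for All Additive Codes}
\label{sec:conv}
In an optimal code, any $K$ descriptions are nearly independent. In an additive code, subtracting the outputs of different receivers gives functions of the descriptions whose sum is nearly zero. We show that these two properties conflict. Define
\[
\kappa_J=\ln\frac{J^J}{(J+1)^{J-1}}.
\]
This sequence increases from $\kappa_2=\ln\frac43$, and $\kappa_J\ge\ln(J+1)-1$.

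\subsection{Vectors that Sum to Zero}
Let $F=(F_0,\dots,F_J)$, $J\ge2$, be square-integrable vectors in $\R^D$. Let $\Theta$ be any random variable, and let the $N_i$ be independent standard Gaussian noises. Put
\begin{align*}
\phi_i(t)&=I(F_i;\sqrt tF_i+N_i\,|\,\Theta),\\
\cI(t_0,\dots,t_J)&=I\bigl(F;(\sqrt{t_i}F_i+N_i)_{i=0}^J\,\big|\,\Theta\bigr),
\end{align*}
and let $\phi$ be the average of the $\phi_i$. By the I-MMSE relation \cite{GSV}, $\phi_i'(t)$ is half the minimum mean-square error in estimating $F_i$ from $\Theta$ and its observation. In particular,
\begin{equation}
0\le\phi_i'(t)\le D/(2t).
\label{eq:slope}
\end{equation}
Let $\one$ be the all-ones vector and $e_j$ a coordinate vector, and set
\[
C(t)=J\phi(t)-\frac1{J+1}\sum_{j=0}^J\cI\bigl(t(\one-e_j)\bigr).
\]
This is the conditional total correlation (sum of entropies minus joint entropy) of the observations with $i\ne j$, averaged over $j$.

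\begin{lemma}\label{lem:zero}
If $\sum_iF_i=0$, then for all $t>0$,
\begin{equation}
\cI(t\one)\le J\phi\bigl((1+1/J)t\bigr).
\label{eq:bl}
\end{equation}
Moreover, for all $s>0$ and $\lambda>1$ there is $\tau\in[1,e^s]$ with
\begin{align}
C(\tau\lambda)\ge{}&\frac{\kappa_J(\lambda)}s\Bigl[\phi(e^s)-\phi(1)-\frac D2\ln(1+\lambda)\Bigr]\nonumber\\
&-\frac{JD}{2\lambda},
\label{eq:tc}
\end{align}
where $\kappa_J(\lambda)$ depends only on $J,\lambda$ and tends to $\kappa_J$ as $\lambda\to\infty$.
\end{lemma}

\begin{IEEEproof}
The derivative $\partial\cI/\partial t_i$ is half the error in estimating $F_i$ from $\Theta$ and all the observations. Since $F_i=-\sum_{k\ne i}F_k$, the other observations provide a second look at $F_i$, with independent noise of variance $\sum_{k\ne i}1/t_k$. Combining the two looks gives
\begin{equation}
\frac{\partial\cI}{\partial t_i}\le\phi_i'\Bigl(t_i+\Bigl(\sum_{k\ne i}1/t_k\Bigr)^{-1}\Bigr).
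\label{eq:grad}
\end{equation}
Integrating along the diagonal proves \eqref{eq:bl}.

Now start at $\tau\one$. Hold $t_j=\tau$, and set the other coordinates to $\tau u$, with $u$ rising from $1$ to $\lambda$. For $i\neq j$ the argument in \eqref{eq:grad} is $\tau\gamma(u)$, where
\[
\gamma(u)=u+\eta(u),\qquad\eta(u)=\frac u{u+J-1}.
\]
At the end discard observation $j$, and average over $j$. The average of $\cI(\tau\lambda(\one-e_j))$ is then at most
\begin{align*}
&J\phi(\tau\gamma(1))+J\int_1^\lambda\tau\phi'(\tau\gamma(u))\,du\\
&\quad=J\phi(\tau\gamma(\lambda))-J\int_1^\lambda\tau\phi'(\tau\gamma(u))\,\eta'(u)\,du.
\end{align*}
Since $\gamma(\lambda)\le\lambda+1$, \eqref{eq:slope} gives
\begin{equation}
C(\tau\lambda)\ge J\int_1^\lambda\tau\phi'(\tau\gamma(u))\,\eta'(u)\,du-\frac{JD}{2\lambda}.
\label{eq:one}
\end{equation}

Average \eqref{eq:one} over $\ln\tau\in[0,s]$. For $1\le\gamma\le\lambda+1$, the average of $\tau\phi'(\tau\gamma)$ is
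\[
\frac{\phi(e^s\gamma)-\phi(\gamma)}{s\gamma}\ge\frac{\phi(e^s)-\phi(1)-\frac D2\ln(1+\lambda)}{s\gamma}.
\]
This proves \eqref{eq:tc} with
\[
\kappa_J(\lambda)=\int_1^\lambda\frac{J\eta'}{\gamma}\,du=\int_1^\lambda\Bigl(\frac1u+\frac{J-1}{u+J}-\frac J{u+J-1}\Bigr)du,
\]
whose limit is $J\ln J-(J-1)\ln(J+1)$.
\end{IEEEproof}

\subsection{The Loss at High Resolution}

\begin{theorem}\label{th:conv}
Let $b\ge1$ and $J\ge2$ be integers with $Jb\le K$ and $b\le L-K$. Then
\[
\liminf_{d\to0}\Delta(d)\ge\frac b{2K}\kappa_J.
\]
\end{theorem}

For even $K$ and $L\ge3K/2$, the choice $J=2$, $b=K/2$ gives $\frac14\log_2\frac43\approx0.104$ bit, however large $K$ is.

\begin{IEEEproof}
Put $\lambda=\ln(1/d)$ and $s=\lambda-3\ln\lambda$, with $d$ small. All implied constants depend only on $K$. We may assume that the code satisfies $KR\le\lambda/2+O(1)$.

Choose disjoint groups $G_0,\dots,G_J$ of $b$ descriptions each, and a further disjoint set $T$ of size $K-Jb$. Let $\Theta=(U_T,\Omega)$ and $A_i=U_{G_i}$. Receiver $j$ gets $T$ and all the groups except $G_j$. Define
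\[
C_j=\sum_{i\ne j}H(A_i|\Theta)-H\bigl((A_i)_{i\ne j}|\Theta\bigr).
\]
Given $\Omega$, the descriptions at receiver $j$ have joint entropy at least $n\lambda/2$. Hence
\begin{equation}
nKR\ge n\lambda/2+C_j,
\label{eq:loss}
\end{equation}
and in particular $C_j=O(n)$.

\emph{Step 1: vectors with sum zero.} By \eqref{eq:add}, the output of receiver $j$ is $\hat X_j=\sum_{i=0}^Jf_{ji}$. Here $f_{ji}$ is a function of $(A_i,\Omega)$ for $i\ne j$, and $f_{jj}$, the contribution of $T$, is a function of $\Theta$. Let $\bar f_i$ and $\bar X$ be the averages of $f_{ji}$ and $\hat X_j$ over $j$. With $D=(J+1)n$, set
\[
F_i^\circ=(f_{ji}-\bar f_i)_{j=0}^J\in\R^D,\qquad F_i=F_i^\circ-\frac1{J+1}\sum_kF_k^\circ.
\]
Then $F_i^\circ$ is a function of $(A_i,\Theta)$, and $\sum_iF_i=0$. Since $\sum_kF^\circ_k=(\hat X_j-\bar X)_j$, we have $\E\|F-F^\circ\|^2\le nd$.

We need to pass between $F$ and $F^\circ$. For $Y,Y'\in\R^k$, split the standard Gaussian noise $N$ into independent parts of variances $1-\epsilon$ and $\epsilon$. Add the first to $Y'$ and the second to $Y-Y'$. Data processing and \eqref{eq:slope} give
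\begin{align*}
I(Y;Y+N|\Theta)\le{}&I(Y';Y'+N|\Theta)\\
&+\frac k2\ln\frac1{1-\epsilon}+\frac{\E\|Y-Y'\|^2}{2\epsilon}.
\end{align*}
Take $\epsilon=1/\lambda$. For arguments up to $\lambda e^s=1/(d\lambda^2)$, replacing $F$ by $F^\circ$ then changes $\phi_i$, $\cI$ and $C$ by $O(n/\lambda)$. Total correlation does not increase when its arguments pass through separate channels. Therefore
\begin{equation}
\frac1{J+1}\sum_jC_j\ge C(\tau\lambda)-O(n/\lambda),\qquad1\le\tau\le e^s.
\label{eq:dp}
\end{equation}

\emph{Step 2: $\phi(1)=O(n)$.} For $i\ne j$, let $B=(A_k)_{k\ne i,j}$. Given $(B,\Theta)$, the vector $f_{ji}$ is a translate of $\hat X_j$, and $\E\|\hat X_j\|^2\le4n$. Thus
\[
I(f_{ji};f_{ji}+N|\Theta)\le I(A_i;B|\Theta)+\tfrac n2\ln5.
\]
This is $O(n)$, because $I(A_i;B|\Theta)\le C_j$. For $i=j$ the left side is zero. Now $F_i^\circ$ is an orthogonal projection of $(f_{ji})_j$. So $I(F_i^\circ;F_i^\circ+N|\Theta)$ is at most the sum of these terms over $j$, and the claim follows.

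\emph{Step 3: $\phi(e^s)$ is large.} Block $i$ of $F_i^\circ$ is $f_{ii}-\bar f_i$, so
\[
\bar X=\sum_i\bigl(f_{ii}-(F_i^\circ)_i\bigr).
\]
Hence $\Theta$ and the observations of $F$ at $t=e^s/2$ give an estimate of $X$ with mean-square error $O(ne^{-s})$. By the Gaussian RDF and \eqref{eq:bl},
\[
ns/2-O(n)\le I(X;\Theta)+\cI(t\one)\le I(X;\Theta)+J\phi(e^s).
\]
Also $I(X;\Theta)\le(K-Jb)nR\le(1-Jb/K)n\lambda/2+O(n)$. Therefore
\[
\phi(e^s)\ge\frac{bn}{2K}\lambda-O(n\ln\lambda).
\]

Insert Steps 2 and 3 into \eqref{eq:tc}. For some $\tau\in[1,e^s]$ we get $C(\tau\lambda)\ge n\bigl(\frac b{2K}\kappa_J-o(1)\bigr)$ as $d\to0$, uniformly in $n$ and in the code. Now \eqref{eq:dp} and \eqref{eq:loss} finish the proof.
\end{IEEEproof}

\section{Codes for Few Lost Descriptions}
\label{sec:few}

\subsection{One Lost Description}
With $b=1$ and $J=K$, the bound of Theorem~\ref{th:conv} is attained.

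\begin{theorem}\label{th:one}
Let $K\ge2$ and $L=K+1$. Then $\Delta(d)\le\kappa_K/(2K)$ for every $d$, and
\[
\lim_{d\to0}\Delta(d)=\frac1{2K}\ln\frac{K^K}{(K+1)^{K-1}}.
\]
\end{theorem}

\begin{IEEEproof}
Only the upper bound remains. Regard $K$ source samples as one letter $X$ in the sum-zero hyperplane of $\R^L$. Let $N$ be white Gaussian noise in this hyperplane, with variance $\nu$ slightly below $d/(1-d)$. Let $Y=(Y_1,\dots,Y_L)$ be the integer point of the hyperplane nearest to $(X+N)/\epsilon$. For small $\epsilon$, the estimate $\epsilon Y/(1+\nu)$ has distortion below $d$. It is linear in any $K$ coordinates of $Y$.

The integer points form a lattice of covolume $\sqrt L$. Hence, as $\epsilon\to0$,
\begin{align*}
H(Y_1)&\le\tfrac12\ln\bigl(2\pi e(1+\nu)p/\epsilon^2\bigr)+o(1),\\
H(Y|X)&\ge\tfrac K2\ln(2\pi e\nu/\epsilon^2)-\tfrac12\ln L.
\end{align*}
It follows that
\[
H(Y_1)-\frac{H(Y|X)}K\le\frac12\ln\frac{1+\nu}\nu+\frac{\kappa_K}{2K}+o(1).
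\]
It suffices to attain $KR=H(Y_1)-r$ for any $0<r<H(Y|X)/K$.

\emph{Entropy of linear forms.} Choose a prime $q>L$ so large that $r<r_0:=H(Y\bmod q\,|X)/K$. Consider the $K$-dimensional space of linear forms on the sum-zero subspace of $\F_q^L$. For a subspace $B$ of forms, let $BY$ be their values at $Y$, and put
\[
\psi(B)=H(BY|X)-r_0\dim B.
\]
This function is submodular, so the sum of all its minimizers is a minimizer. That sum is invariant under coordinate permutations. The permutation action is irreducible, since $q\nmid L$: a nonzero invariant subspace of sum-zero vectors contains a nonconstant vector, hence some $e_i-e_j$, hence all of them. So the minimum is attained at $\{0\}$ or at the whole space, where $\psi=0$. Thus
\begin{equation}
H(BY|X)\ge r_0\dim B\quad\text{for all }B.
\label{eq:forms}
\end{equation}

\emph{Hashing.} From now on, let $X$ and $Y$ denote $M$ independent letters, so that $Y_i\in\Z^M$. Let $\Phi$ be a uniform $a\times M$ matrix over $\F_q$, with $a=\lfloor Mr/\ln q\rfloor$. The tuple $\Sigma=(\Phi Y_i)_i$ ranges over the $q^{aK}$ tuples with sum zero.

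Fix $r'\in(r,r_0)$. Given $X$, call $y$ typical if $\Pr(BY=By\,|X)\le e^{-Mr'\dim B}$ for all $B$. By \eqref{eq:forms} and the law of large numbers, the conditional mass $\mu$ of the typical arrays tends to $1$ in mean.

If $B$ is the space of forms that annihilate $y-y'$, then $y$ and $y'$ have the same hash with probability $q^{-a(K-\dim B)}$. So two conditionally independent copies of $Y$ are both typical and collide with probability at most
\[
q^{-aK}\Bigl(\mu^2+\sum_{B\ne\{0\}}e^{-M(r'-r)\dim B}\Bigr).
\]
By the Cauchy--Schwarz inequality, $(X,\Phi,\Sigma)$ is within total variation $o(1)$ of a triple in which $\Sigma$ is uniform and independent of $(X,\Phi)$.

\emph{The code.} Let $\Omega=(\Phi,\Sigma)$, with $\Sigma$ uniform and independent. The encoder draws $Y$ from its original conditional law given $(X,\Phi,\Sigma)$. With probability $1-o(1)$, this law is defined, the squared error is below its target by a fixed margin, and each $Y_i$ lies in a fixed typical set of size $e^{M(H_1+o(1))}$. Here $H_1$ is the single-letter entropy of $Y_1$. In that event put $U_i=Y_i$. Otherwise send a failure symbol in every description, decoded as zero. Failures add $o(1)$ to the distortion.

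Each $\Sigma_i$ is uniform and independent of $\Phi$. The expected number of sequences in the typical set with hash $\Sigma_i$ is therefore $e^{M(H_1-r+o(1))}$. Jensen's inequality gives $H(U_i|\Omega)\le M(H_1-r+o(1))$. Since $n=KM$, this is the required rate.
\end{IEEEproof}

For $K=2$ and $L=3$, the least loss at high resolution is thus about $0.104$ bit. The schemes of Section~\ref{sec:bg} lose at least $1/6$ bit.

\subsection{A Small Fraction of Lost Descriptions}
Here we quantize onto the lattice of integer relations among the samples of Lemma~\ref{lem:samp}. This lattice may quantize a few directions badly, and we repair them with Theorem~\ref{th:ach}.

\begin{theorem}\label{th:few}
Let $2\le K<L$ and $\rho=(L-K)/K$. Let $\Delta_0$ be any limit point of $\Delta(d)$ as $d\to0$. If $\rho\le1$, then
\begin{equation}
-\frac\rho2\le\Delta_0-\frac\rho2\ln\frac1\rho\le9\rho.
\label{eq:few}
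\end{equation}
For every $\rho$, the ratio of $\Delta_0$ to $(1-p)\ln\frac e{1-p}$ lies between two positive absolute constants.
\end{theorem}

\begin{IEEEproof}
For $\rho\le\frac12$, apply Theorem~\ref{th:conv} with $b=L-K$ and $J=\lfloor1/\rho\rfloor$. It gives
\[
\Delta_0\ge\tfrac\rho2\max\{\ln\tfrac1\rho-1,\ \ln\tfrac43\}.
\]
For $\rho>\frac12$, the choice $J=2$, $b=\lfloor K/2\rfloor$ gives $\Delta_0\ge\frac16\ln\frac43$. In view of Theorem~\ref{th:ach}, only the upper bound in \eqref{eq:few} remains.

\emph{The lattice.} Apply Lemma~\ref{lem:samp} with $L-K$ in place of $K$, so that $\cC$ has dimension $r=(L-K)m$. Take $m$ large, and fix a realization with $\sum_j\|c''_j\|_1=o(r)$. Let $a_j$ be the projection of $c_j$ onto $\cC$, and define
\[
\Gamma=\Bigl\{y\in\Z^{Lm}:\sum_jy_ja_j=0\Bigr\}.
\]
Its rank is $Km$, which we now call $n$, so $r/n=\rho$. The vectors $a_j$ of any $L-K$ groups are independent. Hence any $K$ groups of coordinates determine a vector in the span of $\Gamma$ linearly.

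\emph{A basis.} We delete coordinates one at a time, starting from the full index set $I_n$. Suppose $|I_k|=k+r$ and the $a_j$, $j\in I_k$, span $\cC$. Let $\Gamma_k$ be the rank-$k$ sublattice of $\Gamma$ supported on $I_k$, and let $P$ project onto its span. Some $j\in I_k$ has $P_{jj}\ge k/(k+r)$. Delete this $j$ to get $I_{k-1}$. The remaining vectors still span $\cC$, since $P_{jj}>0$.

Choose $v_k\in\Gamma_k$ whose $j$th coordinate has the least positive value, $\theta_k$. Then $v_1,\dots,v_n$ is a basis of $\Gamma$. Its Gram--Schmidt lengths $\xi_k$ satisfy
\[
\xi_k^2=\theta_k^2/P_{jj}\le\omega_k:=\theta_k^2(1+r/k).
\]

Let $\cA_k$ be the integer span of $\{a_j:j\in I_k\}$. Then $\theta_k=[\cA_k:\cA_{k-1}]$, and $\cA_n$ lies in the dual lattice $\Lambda^*$. The squared covolume of $\Lambda$ is the number of spanning trees of the graph \cite{BHN}, which is at most $4^r$. Also $\|a_j\|\le3e^{\|c''_j\|_1}$. Hadamard's inequality gives
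\[
\prod_k\theta_k\le[\Lambda^*:\cA_0]\le6^re^{o(r)}\le8^r.
\]
So at most $3r$ indices have $\theta_k\ge2$. Let $\cB$ consist of these indices and of all $k\le r$. Using $\prod_{k\le r}(1+r/k)\le4^r$, we get
\begin{equation}
|\cB|\le4r,\qquad\sum_{k\in\cB}\ln\omega_k\le11r\ln2.
\label{eq:bad}
\end{equation}

\emph{First stage.} Keep $\Gamma$ fixed, and let $u_k$ be the unit Gram--Schmidt vectors. Divide the source into $X_1,\dots,X_n\in\R^M$. We use the nearest-plane rule \cite{Bab}. For $k=n,\dots,1$, let $W_k$ be the dithered quantization by $\Lambda_0$ of
\[
\xi_k^{-1}\Bigl(X_k-\sum_{l>k}\ip{v_l}{u_k}W_l\Bigr).
\]
Form the $Lm\times M$ array $Y=\sum_kv_kW_k^T$, and send group $i$ of its rows in description $i$. Any $K$ groups determine $Y$ linearly. The estimate $Y^Tu_k$ of $X_k$ has distortion $\xi_k^2\delta$.

Each row of $Y$ lies in a known coset of $\Lambda_0$. The average power of the rows tends to $p<1$ as $\delta\to0$. By \eqref{eq:ecdq} and concavity, for small $\delta$ and large $M$, this stage contributes at most $\frac12\ln(1/\delta)$ to $KR$.

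\emph{Second stage.} For each $k\in\cB$, encode $X_k-Y^Tu_k$ to distortion $\delta$ with the code of \eqref{eq:rate}, and add its reconstruction at the receiver. By \eqref{eq:bad}, for large $M$ the contribution to $KR$ is at most
\[
\frac1n\sum_{k\in\cB}\bigl(\tfrac12\ln\omega_k+c_0+o(1)\bigr)\le9\rho.
\]
The combined code is additive, and its distortion is at most
\[
\frac\delta n\Bigl(n+\sum_{k=r+1}^n\frac rk\Bigr)\le\delta\Bigl(1+\rho\ln\frac1\rho\Bigr).
\]
Set the right side equal to $d$. Then $\frac12\ln(1/\delta)\le\frac12\ln(1/d)+\frac\rho2\ln(1/\rho)$, which proves \eqref{eq:few}.
\end{IEEEproof}

\section{Conclusion}
We asked how much rate is lost when Gaussian descriptions are combined additively instead of being decoded jointly. Noise amplification is avoidable: with a suitable lattice and sampling pattern, linear receivers come within $2.05/K$ bits per description of the $K$-or-$L$ RDF. A smaller loss is unavoidable. For a single distortion constraint at high resolution and $2\le K<L$, we found its order, and its exact value when one description is lost. The exact value for $2\le K\le L-2$ remains open.

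\end{document}
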